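# Bayes efficiency and sharp error orders for expert allocation in the analytic hierarchy process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Knowledge gradient (KG); Ranking and selection (R&S); Bayes risk; Error exponent

## Abstract

In the voting model of the analytic hierarchy process due to Xiao, Zeng, Peng and Kou, each of $N$ experts names the best design under one criterion, and the AHP-KG policy decides which criterion is evaluated next. The policy is known to find the best design as $N\to\infty$. We determine how fast it does so, for any fixed numbers (at least two) of designs and criteria. First, if the local priorities are bounded away from zero and the best design leads by $\Delta>0$, the error probability for large $N$ is $\exp(-\Theta(\min\{N\Delta^2,N^{2/3}\}))$, up to constant factors. Second, under any prior with a bounded continuous density, the Bayes error is $(\Gamma_0+o(1))/\sqrt N$ and the expected opportunity cost is $(\Gamma_1+o(1))/N$, with explicit constants that no policy can improve. Third, consider all policies that attain either constant under a positive density. At instances whose local priorities are bounded away from zero, their best error exponent has the order of the squared distance to an explicit null set. One modified policy attains this order at all such instances, together with both Bayes constants.

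## 1. Introduction

The analytic hierarchy process (AHP) ranks designs by combining their local priorities under several weighted criteria (Saaty, 1980). These priorities come from experts whose time is limited, so one must decide how many experts to assign to each criterion (Huang et al., 2015).

Xiao et al. (2024) replaced pairwise comparisons with single votes and estimated the priorities by a Dirichlet-multinomial model. Their AHP-KG policy combines the knowledge gradient of Frazier et al. (2008) with the value approximation of Peng et al. (2018). They also gave a parallel version, AHP-AKG, following Kaminski and Szufel (2014). Their main guarantee, Theorem 2, says that AHP-KG is asymptotically optimal, in the sense that it finds the best design when the budget is infinite.

As they note, uniformly random allocation has the same property. The guarantee gives no rate, and it does not compare AHP-KG with the dynamic program that the policy approximates. This study answers both questions.

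Two lines of earlier work are relevant. The first concerns a fixed instance. Peng et al. (2018) and Li et al. (2022) study the limiting sampling ratios of myopic rules for normal alternatives. Such ratios do not determine the error probability: Wu and Zhou (2018) show that variance estimation can make it subexponential. Li and Wan (2026) characterize, through a weighted Kullback–Leibler divergence, when tracking a prescribed allocation forces a zero error exponent.

The second line concerns risk averaged over a prior, where nearly tied instances dominate. Komiyama et al. (2024) determine the optimal opportunity cost for Bernoulli arms within a factor of 4.8. Kato (2025) reports matching constants for a two-stage design. Huang et al. (2026) give an explicit lower bound of order $N^{-1/2}$ on the Bayes error for Gaussian arms.

These results do not cover AHP-KG. In the AHP, each vote changes the estimates of all designs, and the variances are unknown and can be arbitrarily small. The policy also has no forced exploration.

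This study makes three contributions.

1. We find the order of the logarithm of the error probability of AHP-KG and AHP-AKG, uniformly over instances with local priorities bounded away from zero. It is $N^{2/3}$ at every fixed instance with positive priorities and a unique best design (Theorem 1).
2. For priors with bounded continuous densities, we find the leading constants of the optimal Bayes risks and show that both policies attain them without modification (Theorem 2).
3. We determine the order of the best error exponent compatible with attaining these constants under a positive density, uniformly over the instances in item 1. A single new policy achieves it (Theorem 3).

The lower bound in Theorem 2 adapts the least favorable submodel argument of Armstrong (2022); see also Adusumilli (2022). The converse in Theorem 3 ends with the same change of measure as in Li and Wan (2026). They assume that an allocation is tracked, whereas we deduce the required allocation from the Bayes risk alone.

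Section 2 states the model. Section 3 analyzes AHP-KG and AHP-AKG, and Section 4 develops the new policy. Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem formulation

There are $K\ge2$ designs and $L\ge2$ criteria, with known weights $w_l>0$ that sum to one. We use the following notation.

| Symbol | Meaning |
|---|---|
| $p=(p_1,\dots,p_L)$ | an instance; $p_l=(p_{1,l},\dots,p_{K,l})$ is the probability vector of local priorities under criterion $l$ |
| $\mathcal P,\ \bar{\mathcal P},\ \mathcal P_\varepsilon$ | the instances whose entries are all positive, nonnegative, or at least $\varepsilon$, respectively |
| $g_k(p)$ | the global priority $\sum_lw_lp_{k,l}$ |
| $\Delta(p)$ | the largest global priority minus the second largest |
| $s_{ij}(y)$ | $y_i+y_j-(y_i-y_j)^2$, for a probability vector $y$ |
| $\lVert\cdot\rVert$ | the largest absolute entry |
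| $\Phi$ | the standard normal distribution function |

Thus $s_{ij}(y)$ is the variance of $\mathbf 1\{\text{vote}=i\}-\mathbf 1\{\text{vote}=j\}$ when the vote has law $y$.

**Assumption 1.** Given $p\in\mathcal P$, votes are independent. A vote on criterion $l$ names design $k$ with probability $p_{k,l}$.

**Assumption 2.** The estimates start from fixed Dirichlet parameters $\alpha^0_{k,l}>0$.

**Assumption 3.** There are $H+1$ workers, where $H\ge0$ is fixed. Tie-breaking and the order in which tasks finish are arbitrary functions of the observed past and of auxiliary randomness. This randomness is independent of the votes, and its law does not depend on $p$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K,L,w,\alpha^0,H$ and, when $p\in\mathcal P_\varepsilon$ is assumed, on $\varepsilon$.

### 2.1. Model formulation

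Suppose that $n$ votes have been received, $\eta_l^n$ of them on criterion $l$. Let $\alpha_{k,l}^n$ be $\alpha^0_{k,l}$ plus the number of votes for $k$ on $l$. Put

$$A_l^n=\sum_k\alpha_{k,l}^n=A_l^0+\eta_l^n,\qquad \hat p_{k,l}^n=\alpha_{k,l}^n/A_l^n,\qquad \hat g_k^n=g_k(\hat p^n).$$

After $N$ votes a design $J_N$ is selected. Its opportunity cost is $O_N=\max_kg_k(p)-g_{J_N}(p)$. The probability of false selection is $\mathrm{PFS}_N(p)=P_p(O_N>0)$.

For a prior density $f$ on $\mathcal P$, define

$$R_r(N)=\int E_p[O_N^r]\,f(p)\,dp,\qquad r\in\{0,1\},$$

where $O_N^0$ means $\mathbf 1\{O_N>0\}$. Then $R_1$ is the expected opportunity cost. When $f$ is the Dirichlet prior, $1-R_0$ is the expected posterior probability of correct selection, which is the objective of Xiao et al. (2024).

### 2.2. Dynamic allocation

*Step $n$* is the assignment made when $n$ votes have been received. Just before it, $H$ tasks are outstanding, $h_l^n$ of them on criterion $l$. Write $B_l^n=A_l^n+h_l^n$. After the assignment, one of the $H+1$ outstanding tasks returns a vote. The first $H$ tasks and step 0 may be assigned arbitrarily.

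A general policy may be randomized, may depend on $N$ and $f$, and may use any selection rule. The named policies below select a maximizer of $\hat g_k^N$.

## 3. The KG and AKG policies of AHP

### 3.1. Allocation rule

Let $b$ maximize $\hat g_k^n$. In our notation, rules (21) and (24) of Xiao et al. (2024) choose a criterion that maximizes

$$I_l^n=\min_{k\ne b}\ \frac{(\hat g_b^n-\hat g_k^n)^2}{\sum_{d}w_d^2\,s_{bk}(\hat p_d^n)\big/\big(B_d^n+1+\mathbf 1\{d=l\}\big)}.\tag{1}$$

This is AHP-KG when $H=0$ and AHP-AKG when $H>0$. If the largest estimate is shared, all the indices vanish. Our results hold however such ties are resolved.

### 3.2. Convergence rate

**Theorem 1.** *Use AHP-KG or AHP-AKG, and fix $\varepsilon>0$. There are constants $c,C,N_1$ such that, for all $N\ge N_1$ and all $p\in\mathcal P_\varepsilon$ with $\Delta(p)>0$,*

$$c\,e^{-Cm_N}\le \mathrm{PFS}_N(p)\le P_p(O_n>0\text{ for some }n\ge N)\le C\,e^{-cm_N},$$

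*where $m_N=\min\{N\Delta(p)^2,\,N^{2/3}\}$.*

**Proof.** See Appendix A.

The upper bound implies that, almost surely, the selection is eventually always correct. It therefore contains Theorem 2 of Xiao et al. (2024) and extends it to AHP-AKG.

The lower bound shows that the error is never exponentially small. A run of order $N^{2/3}$ unanimous votes can make a criterion look so certain that the policy stops evaluating it.

By contrast, uniform allocation and allocation proportional to the weights give every criterion a positive share. Their error is at most $Ce^{-cN\Delta^2}$ by Lemma 1 below. AHP-KG matches this order until $N$ is of order $\Delta^{-6}$, and at each fixed instance it is eventually worse than both.

### 3.3. Asymptotic Bayes optimality

Averaging over a prior reverses this comparison. For $i\ne j$, define the tie set

$$F_{ij}=\{q\in\mathcal P:\ g_i(q)=g_j(q),\ \ g_i(q)>g_k(q)\text{ for all }k\ne i,j\}.$$

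It is a nonempty, convex, relatively open subset of the hyperplane $\{g_i=g_j\}$. Its closure is $\bar F_{ij}=\{q\in\bar{\mathcal P}:g_i=g_j=\max_kg_k\}$.

Let $\nu_{ij}$ be surface measure on this hyperplane divided by $(2\sum_lw_l^2)^{1/2}$, so that $dp=d\nu_{ij}\,du$ with $u=g_i-g_j$. For $q\in F_{ij}$, put

$$\sigma(q)=\sum_lw_l\sqrt{s_{ij}(q_l)},\qquad x_l(q)=w_l\sqrt{s_{ij}(q_l)}\big/\sigma(q).$$

The numbers $x_l(q)$ are the Neyman (1934) shares for estimating $g_i-g_j$. Define

$$\Gamma_0=\sqrt{\frac2\pi}\sum_{i<j}\int_{F_{ij}}\sigma f\,d\nu_{ij},\qquad \Gamma_1=\frac12\sum_{i<j}\int_{F_{ij}}\sigma^2f\,d\nu_{ij}.$$

**Theorem 2.** *Let $f$ be bounded and continuous on $\mathcal P$, and let $r\in\{0,1\}$.*

*(a) Every sequence of policies satisfies $\liminf_N N^{(r+1)/2}R_r(N)\ge\Gamma_r$.*

*(b) AHP-KG and AHP-AKG satisfy*

$$\lim_{N\to\infty}N^{(r+1)/2}R_r(N)=\Gamma_r.\tag{2}$$

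**Proof.** See Appendix B.

The theorem covers every Dirichlet prior whose parameters are at least one, including all priors in the experiments of Xiao et al. (2024). For these priors, the Bayes error of AHP-KG divided by that of the exact dynamic programming solution tends to one. The same holds for opportunity cost. The parameters $\alpha^0$ used by the policy need not match $f$.

## 4. The guarded KG policy of AHP

### 4.1. Derivation

Call a sequence of policies *Bayes efficient* if it satisfies (2) for some $r\in\{0,1\}$ and some bounded, continuous, strictly positive $f$. Theorems 1 and 2 raise the question of how small the error of a Bayes efficient policy can be at a fixed instance.

Near a tie between two designs, rule (1) chooses the criterion that most reduces the variance of their difference. We keep this behavior, but add the estimated gap to each variance. With $i,j$ the two designs having the largest $\hat g^n$, the guarded policy AHP-GKG maximizes

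$$\frac{w_l^2\,\big[s_{ij}(\hat p_l^n)+\Delta(\hat p^n)\big]}{(B_l^n+1)(B_l^n+2)}.\tag{3}$$

Inflating variance estimates is a known safeguard (Carpentier et al., 2011). Here the inflation vanishes exactly at the ties, which determine the Bayes risk.

### 4.2. Sequential evaluation procedure

> **Algorithm 1. AHP-GKG policy.**
>
> **INPUT:** The budget $N$, the weights $w$ and the parameters $\alpha^0$.
>
> **INITIALIZE:** Assign each worker an arbitrary criterion.
>
> **WHILE** fewer than $N$ votes have been received **DO:** Receive a vote and update $\alpha$. If more votes are needed, assign the free worker a criterion that maximizes (3).
>
> **END WHILE**
>
> Return a maximizer of $\hat g_k^N$.

### 4.3. Optimal order of the error exponent

Call $(i,j,S,q)$ *admissible* if

- $i\ne j$ and $q\in\bar F_{ij}$;
- $S$ is a proper, possibly empty, subset of the criteria;
- $s_{ij}(q_l)=0$ for all $l\in S$.

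Define

$$D(p)=\min_{(i,j,S,q)\text{ admissible}}\ \max_{l\notin S}\lVert p_l-q_l\rVert.$$

Thus $D(p)$ is the distance from $p$ to a tie when criteria with zero variance at that tie are not counted. The equation $s_{ij}(q_l)=0$ forces $q_{i,l}-q_{j,l}\in\{-1,0,1\}$. Hence $\{D=0\}$ lies in finitely many hyperplanes, and $D(p)$ is the distance from $p$ to this subset of $\bar{\mathcal P}$.

**Theorem 3.** *AHP-GKG satisfies (2) for both values of $r$ and every bounded continuous $f$. It also satisfies the upper bound of Theorem 1. Moreover, for each $\varepsilon>0$ there are $c,C$ such that the following hold for all $p\in\mathcal P_\varepsilon$ with $\Delta(p)>0$.*

*(a) Under AHP-GKG, $\mathrm{PFS}_N(p)\le C\exp\{-cND(p)^2\}$ for all $N$.*

*(b) Under any Bayes efficient sequence of policies,*

$$\limsup_{N\to\infty}\ -\frac1N\log \mathrm{PFS}_N(p)\le CD(p)^2.$$

**Proof.** See Appendix C.

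In particular, at an instance with a unique best design, Bayes efficiency is compatible with exponentially small error if and only if $D(p)>0$. AHP-GKG has exponentially small error at every such instance.

## 5. Examples

### 5.1. Explicit Bayes constants

Take $K=L=2$, equal weights and the uniform prior. The ties are $q_{1,1}=1-q_{1,2}=t$, with $f\,d\nu_{12}=dt$ and $\sigma=2\sqrt{t(1-t)}$. Hence $\Gamma_0=\sqrt{\pi/8}$ and $\Gamma_1=1/3$.

This special case is the two-armed Bernoulli problem. The value $1/3$ agrees with the upper bound of Komiyama et al. (2024).

### 5.2. A large gap with zero exponent

Take $K=L=2$ and $w=(1/4,3/4)$. Apart from the ties, $D$ vanishes exactly when $p_{1,2}\in\{1/3,2/3\}$.

At $p_{1,1}=0.9$ and $p_{1,2}=2/3$, design 1 is better under both criteria and $\Delta=0.45$. Nevertheless, every Bayes efficient policy has error $e^{-o(N)}$ there.

## 6. Conclusion and future work

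AHP-KG is optimal to first order for the Bayes problem that motivated it, provided that the prior density is bounded and continuous. At a fixed instance, however, its error decays only as $\exp(-\Theta(N^{2/3}))$. The guarded policy retains Bayes optimality and has the best order of error exponent that Bayes optimality permits.

The constants $c,C$ in Theorems 1 and 3 are not matched, and $K,L,H$ are fixed throughout. Dirichlet priors with parameters below one also fall outside Theorem 2. Some restriction on the prior is necessary: in the setting of Section 5.1, $\Gamma_0$ is infinite if all Dirichlet parameters are at most $1/4$.

## Appendix A: Proof of Theorem 1

Attach an infinite i.i.d. sequence of votes to each criterion, read in order of receipt. Let $\hat p_l(t)$ be the estimate after $t$ votes on $l$. Define

$$s_*(y)=\min_{i\ne j}s_{ij}(y),\qquad \kappa_l=\inf_{t\ge0}\min_k\frac{\hat p_{k,l}(t)}{p_{k,l}},$$

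$$\theta=\min_ls_*(p_l),\qquad \rho=\min_{l}\min_{i\ne j}(p_{i,l}+p_{j,l}),\qquad \lambda=\rho\sqrt\theta\le1.$$

Variance is concave in the underlying law. Since $\hat p_l(t)$ is a mixture that gives weight $\kappa_l$ to $p_l$, we have $s_*(\hat p_l(t))\ge\kappa_l\theta$. Also, for every $k$,

$$\tfrac13\big(1-\max\{y_i,\,y_j,\,1-y_i-y_j\}\big)\le s_{ij}(y)\le\min\{1,\,4(1-y_k)\}.\tag{A.1}$$

The left inequality follows from $s_{ij}(y)=4y_iy_j+(y_i+y_j)(1-y_i-y_j)$. For the right inequality, bound the variance by the mean squared deviation from $0$, or from the value taken at vote $k$. In particular, $s_*(y)\ge\frac13\min_ky_k$.

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $a$ with probability at most $1/a$.

**Lemma 1.** *For all $p\in\mathcal P$ and $m,u,\gamma>0$,*

$$P_p\big(\lVert\hat p_l(t)-p_l\rVert\ge u\text{ for some }t\text{ with }A_l^0+t\ge m\big)\le Ce^{-2mu^2},$$

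$$P_p(\kappa_l<\gamma)\le Ce^{-c/\gamma}.$$

**Proof.** Fix $k$ and write $\mu=p_{k,l}$, $\alpha=\alpha^0_{k,l}$ and $A=A_l^0$. Let $Y_t$ count the votes for $k$ among the first $t$.

For the first bound we may assume $u\le1$. By Hoeffding's lemma, $\exp\{\pm4u(Y_t-\mu t)-2u^2t\}$ are supermartingales. A deviation of $u$ in coordinate $k$ implies $|Y_t-\mu t|\ge u(A+t)-A$. One of the two supermartingales then reaches $e^{2mu^2-4A}$, and Ville's inequality applies.

For the second bound we may assume $\gamma\le\min\{1/4,\alpha/(2A)\}$. If $\alpha+Y_t<\gamma\mu(A+t)$, then $t\ge A$, $\mu t\ge\alpha/(2\gamma)$ and $Y_t\le\mu t/2$. The supermartingale $2^{-Y_t}e^{\mu t/2}$ is then at least $e^{\mu t/8}\ge e^{\alpha/(16\gamma)}$.

Union bounds over $k$ finish the proof. ∎

Call a step $n\ge1$ *clear* if $\hat g^n$ has a unique maximizer $b$.

**Lemma 2.** *Suppose that rule (1) chooses $l$ at a clear step $n$. If $d$ is any criterion and $k$ attains the minimum in $I_d^n$, then*

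$$(B_l^n+1)\,w_d\sqrt{s_{bk}(\hat p_d^n)}\le(B_d^n+2)\,w_l\sqrt{s_{bk}(\hat p_l^n)}.\tag{A.2}$$

**Proof.** For each criterion $a$, the denominator of the $k$-th term of $I_a^n$ is $V-G_a$. Here $V$ does not depend on $a$, and

$$G_a=\frac{w_a^2s_{bk}(\hat p_a^n)}{(B_a^n+1)(B_a^n+2)}.$$

The $k$-th term of $I_l^n$ is at least $I_l^n\ge I_d^n$, and $I_d^n$ equals its own $k$-th term. The common numerator is positive, so $G_l\ge G_d$. This implies (A.2). ∎

**Lemma 3.** *For all $p\in\mathcal P$, $N\ge1$ and $a,u>0$, the following hold.*

*(i) Except with probability $Ce^{-c\rho N}$, there is a step $n<N$ at which $A_d^n\ge c\rho N\sqrt{s_*(\hat p_d^n)}$ for all $d$.*

*(ii) $P_p(\min_dA_d^N<a\lambda N)\le Ce^{-c\rho N}+Ce^{-c/a^2}$.*

*(iii) $P_p(\lVert\hat p^n-p\rVert\ge u\text{ for some }n\ge N)\le C\exp\{-c(\lambda Nu^2)^{2/3}\}$.*

**Proof.** (i) Assume $N\ge3$, since smaller $N$ are absorbed in $C$. Suppose that the largest estimate is shared at some step. A vote on $l$ for one of the tied designs $b$ increases every difference $\hat g_b-\hat g_k$ by

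$$w_l(1-\hat p_{b,l}+\hat p_{k,l})/(A_l+1)>0,$$

so the next step is clear. Such a vote has conditional probability at least $\rho$.

Each pair of steps $(1,2),(3,4),\dots$ therefore contains a clear step with conditional probability at least $\rho$. At least $N/4$ pairs precede step $N$. By the Chernoff bound, there are at least $\rho N/8$ clear steps, except with probability $e^{-\rho N/32}$.

Some $l$ is chosen at $\rho N/(8L)$ or more of these steps. At the last one, $B_l^n+1\ge\rho N/(8L)$. Apply (A.2), together with $B_d^n+2\le CA_d^n$.

(ii) On the event in (i), $A_d^N\ge c\lambda N\sqrt{\kappa_d}$. Apply Lemma 1.

(iii) Assume $u\le1$ and put $z=\lambda Nu^2\le\rho N$. Use (ii) with $a=z^{-1/3}$, and Lemma 1 with $m=a\lambda N$. ∎

We also use the following standard consequence of data processing for relative entropy (Kaufmann et al., 2016, Lemma 1). For any policy, any $p,q\in\mathcal P$, and any event $E$ determined by the procedure with budget $N$,

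$$P_q(E)\log\frac1{P_p(E)}\le\sum_lE_q[\eta_l^N]\,\mathrm{KL}(q_l\Vert p_l)+\log2.\tag{A.3}$$

**Upper bound.** Let $p\in\mathcal P_\varepsilon$, and take the step $n$ from Lemma 3(i). Since $s_*(\hat p_d^n)\ge c/A_d^n$, we obtain $A_d^n\ge cN^{2/3}$ for all $d$.

By Lemma 1, $\lVert\hat p^n-p\rVert<\varepsilon/2$ except with probability $Ce^{-cN^{2/3}}$. In that case $s_*(\hat p_d^n)\ge\varepsilon/6$, so the inequality in Lemma 3(i) improves to $A_d^n\ge cN$.

A second use of Lemma 1 gives $\lVert\hat p^{n'}-p\rVert<\Delta/2$ for all $n'\ge N$, except with probability $Ce^{-cN\Delta^2}$. All these selections are then correct.

**Lower bound of order $N^{2/3}$.** Fix a design $k$ that is not the best, and a criterion $d$ with $w_d\le1/2$. By Lemma 1, choose $\gamma\in(0,1]$ such that $P_p(\kappa_d\ge\gamma)\ge3/4$ for all $p$. Put $\delta=w_d\gamma\varepsilon/2$.

Define $p'$ by $p'_d=p_d$ and, for $l\ne d$, by $p'_{k,l}=1-\delta$ with the other entries equal. By Lemma 3(iii), there is a constant $N_0\ge1$ such that

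$$E_0=\{\kappa_d\ge\gamma\}\cap\{\hat p_{k,l}^{N_0}\ge1-2\delta\text{ for all }l\ne d\}$$

has $P_{p'}$-probability at least $1/2$. This event depends only on the vote sequence of $d$, the first $N_0$ terms of the other sequences, and the auxiliary randomness. Hence $P_p(E_0)\ge\varepsilon^{LN_0}/2$.

Let $E_1$ be the event that, for each $l\ne d$, the next $m$ votes on $l$ after time $N_0$ all name $k$. Given the history at time $N_0$ and the whole sequence of $d$, these unread votes retain their original laws. Thus $P_p(E_1\mid E_0)\ge\varepsilon^{Lm}$.

Work on $E_0\cap E_1$. Let $N_0\le n\le N$, and suppose that $\eta_l^n\le\eta_l^{N_0}+m$ for all $l\ne d$. Then

$$\hat g_k^n\ge(1-w_d)(1-2\delta)+w_d\gamma\varepsilon>1/2,$$

so $k$ is the unique leader. Moreover, $s_*(\hat p_d^n)\ge\gamma\varepsilon/3$. For $l\ne d$ and all $i\ne j$, (A.1) gives

$$s_{ij}(\hat p_l^n)\le4(A_l^0+N_0)/A_l^n\le C/(B_l^n+1).$$

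By (A.2), a criterion $l\ne d$ can be chosen at step $n$ only if $B_l^n+1\le C_1N^{2/3}$. The constant $C_1$ does not depend on $m$.

Take $m=\lceil C_1N^{2/3}\rceil+N_0+H$. By induction on $n$, no criterion $l\ne d$ is assigned more than $m$ tasks, and the supposition holds up to $n=N$. Therefore $J_N=k$ on $E_0\cap E_1$, and $\mathrm{PFS}_N(p)\ge ce^{-CN^{2/3}}$.

**Lower bound of order $N\Delta^2$.** It remains to treat $\Delta\le N^{-1/6}$. Let $i$ be the best design and $j$ a second best. Obtain $q$ from $p$ by moving mass $t=\Delta/2+M/\sqrt N$ from $i$ to $j$ under every criterion.

For large $N$, we have $q\in\mathcal P_{\varepsilon/2}$ and $g_j(q)-g_i(q)=2M/\sqrt N$. By Lemma 3(iii), a sufficiently large constant $M$ gives $P_q(J_N\ne i)\ge1/2$. Since $\mathrm{KL}(q_l\Vert p_l)\le2t^2/\varepsilon$, (A.3) yields

$$\mathrm{PFS}_N(p)\ge\tfrac14e^{-4Nt^2/\varepsilon}\ge ce^{-CN\Delta^2}.\qquad∎$$

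## Appendix B: Proof of Theorem 2

We use the identities

$$\int_0^\infty2\Phi(-u/\sigma)\,du=\sqrt{2/\pi}\,\sigma,\qquad\int_0^\infty2u\,\Phi(-u/\sigma)\,du=\sigma^2/2.\tag{B.1}$$

### B.1. The lower bound

For $q\in F_{ij}$, give a vote for $k$ on criterion $l$ the score

$$\phi_l(k)=\frac{\mathbf 1\{k=i\}-\mathbf 1\{k=j\}-(q_{i,l}-q_{j,l})}{\sqrt{s_{ij}(q_l)}}.$$

Under $q_l$, the score has mean zero and variance one. Let $Z_N(q)$ be the sum of the scores of the first $N$ votes, divided by $\sqrt N$.

Define the direction $v(q)$ by $v_{k,l}(q)=q_{k,l}\phi_l(k)/\sigma(q)$. Then $\sum_kv_{k,l}=0$ and $(g_i-g_j)(v)=1$. For $u>0$ and large $N$, put

$$T_N(q,u)=P_{q+uv(q)/\sqrt N}(J_N\ne i)+P_{q-uv(q)/\sqrt N}(J_N\ne j),$$

and let $T(q,u)=2\Phi(-u/\sigma(q))$.

**Lemma 4.** *Take any sequence of policies, any $u>0$, and any $q^N\to q$ in $F_{ij}$. Under $P_{q^N}$, the statistic $Z_N(q^N)$ converges in law to a standard normal variable, and*

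$$\liminf_NT_N(q^N,u)\ge T(q,u).$$

*If $T_N(q^N,u)\to T(q,u)$, then the events $\{J_N=i\}$ and $\{Z_N(q^N)>0\}$ differ by a set whose $P_{q^N}$-probability tends to zero. These statements also hold along subsequences.*

**Proof.** Whatever criteria are chosen, the successive scores $\phi^{(n)}$ are uniformly bounded martingale differences with conditional variance one. The martingale central limit theorem (Hall & Heyde, 1980, Chapter 3) gives $Z_N\Rightarrow Z$, where $Z$ is standard normal. The variables $(\phi^{(n)})^2-1$ are also bounded martingale differences, so their average tends to zero in probability.

Let $t_N=u/\sigma(q^N)$ and $t=u/\sigma(q)$. The likelihood ratios of the two perturbed instances with respect to $q^N$ are

$$\Lambda^\pm=\prod_{n\le N}\big(1\pm t_N\phi^{(n)}/\sqrt N\big)=\exp\{\pm tZ_N-t^2/2+o_P(1)\}.$$

Let $W_N$ be the symmetric difference of $\{J_N=i\}$ and $\{\Lambda^+>\Lambda^-\}$. Then

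$$T_N\ge E[\Lambda^+;J_N\ne i]+E[\Lambda^-;J_N=i]=E\min\{\Lambda^+,\Lambda^-\}+E\big[|\Lambda^+-\Lambda^-|;W_N\big].$$

By Fatou's lemma, the first term on the right has lower limit at least $Ee^{-t|Z|-t^2/2}=2\Phi(-t)$.

If $T_N\to T$, the second term tends to zero. The variable $|\Lambda^+-\Lambda^-|$ converges in law to an almost surely positive limit, so $P_{q^N}(W_N)\to0$. The last claim follows because $\log(\Lambda^+/\Lambda^-)=2tZ_N+o_P(1)$ and $Z$ has no atom at zero. ∎

Take compact sets $Q_{ij}\subset F_{ij}\times(0,\infty)$. On compact subsets of $F_{ij}$, the map $(q,a)\mapsto q+av(q)$ is injective for small $|a|$. Indeed, $a$ is the value of $g_i-g_j$ at the image, and $v$ is Lipschitz. Its Jacobian relative to $d\nu_{ij}\,da$ is $1+O(|a|)$.

For large $N$, the instances $q\pm uv(q)/\sqrt N$ with $(q,u)\in Q_{ij}$ have $i,j$ as their two best designs, with gap $u/\sqrt N$. The images for different pairs and signs are therefore disjoint. By continuity of $f$,

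$$N^{(r+1)/2}R_r(N)\ge\sum_{i<j}\int_{Q_{ij}}u^r\,T_N(q,u)f(q)\,d\nu_{ij}\,du-o(1).\tag{B.2}$$

Apply Lemma 4 and Fatou's lemma, and let $Q_{ij}$ exhaust $F_{ij}\times(0,\infty)$. By (B.1), this proves part (a).

### B.2. Behavior near a tie

From here on, the policy is (1).

**Lemma 5.** *Let $U_N$ be the number of steps before $N$ that are not clear. For $p\in\mathcal P_\varepsilon$, we have $E_pU_N\le C\sqrt N$.*

**Proof.** Fix $i\ne j$ and let $X_n=\hat g_i^n-\hat g_j^n$. Condition on the past and on the criterion $l$ of vote $n+1$. Then

$$X_{n+1}-X_n=w_l\,\frac{\xi-(\hat p_{i,l}^n-\hat p_{j,l}^n)}{A_l^n+1},$$

where $\xi\in\{-1,0,1\}$ has mean $p_{i,l}-p_{j,l}$ and variance at least $\varepsilon/3$.

The conditional mean of this increment is at most $\beta_n=2\lVert\hat p^n-p\rVert/\min_dA_d^n$ in absolute value. Integrating the tails in Lemma 3, and using $A_d^n\ge A_d^0$, gives

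$$E\lVert\hat p^n-p\rVert^2\le C/n,\qquad E(\min_dA_d^n)^{-2}\le C/n^2.$$

Hence $E\beta_n\le Cn^{-3/2}$.

For any $a\in[-1,1]$, we have $E|\xi-a|\ge\frac12E(\xi-a)^2\ge\varepsilon/6$. Use this when $X_n=0$, and Jensen's inequality otherwise, to obtain

$$E|X_{n+1}|-E|X_n|\ge\frac cn\,P(X_n=0)-Cn^{-3/2}.$$

Sum over $m\le n<2m$. The left side sums to at most $E|X_{2m}-X_m|\le Cm^{-1/2}$. Therefore $\sum_{m\le n<2m}P(X_n=0)\le C\sqrt m$. Now sum over dyadic $m$ and over pairs $i,j$. ∎

**Lemma 6.** *Suppose that $p^N\to q\in F_{ij}$ and $\sqrt N(g_i-g_j)(p^N)=u\ne0$. Then*

$$N^{r/2}E_{p^N}[O_N^r]\to|u|^r\,\Phi(-|u|/\sigma(q)).$$

**Proof.** Fix a small $\delta>0$. By Lemmas 3(iii) and 5, with probability tending to one, $U_N\le\delta N$ and $\lVert\hat p^n-q\rVert\le\delta$ for all $n\ge\sqrt N$. Work on this event.

At a clear step $n\ge\sqrt N$, the leader belongs to $\{i,j\}$. The numerator in (1) is at most $4\delta^2$ for the other member of this pair, and is bounded away from zero for every remaining design. The denominators are within a factor of each other that depends only on $q$. For small $\delta$, the other member therefore attains the minimum in every $I_d^n$.

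Thus (A.2) holds with the pair $i,j$ for all $d$. Summing over $d$ shows that a criterion $l$ chosen at such a step $n<N$ satisfies

$$B_l^n+1\le(x_l(q)+\omega(\delta))(N+C),\tag{B.3}$$

where $\omega(\delta)\to0$ as $\delta\to0$. Consider the last such step for $l$, if there is one. In either case,

$$\eta_l^N\le(x_l(q)+\omega(\delta))(N+C)+\sqrt N+H+1+\delta N.$$

Both $\eta_l^N/N$ and $x_l(q)$ sum to one over $l$, and $\delta$ is arbitrary. Hence $\eta_l^N/N\to x_l(q)$ in probability.

Let $Y_l(t)$ be the number of votes for $i$ minus the number for $j$ among the first $t$ votes on $l$, centered at its mean. Then

$$\hat g_i^N-\hat g_j^N-\frac u{\sqrt N}=\sum_lw_l\,\frac{Y_l(\eta_l^N)+O(1)}{A_l^N}.$$

Kolmogorov's maximal inequality gives $Y_l(\eta_l^N)-Y_l(\lfloor x_lN\rfloor)=o_P(\sqrt N)$. The sums $Y_l(\lfloor x_lN\rfloor)$ are independent and have bounded terms. By the central limit theorem, $\sqrt N(\hat g_i^N-\hat g_j^N)$ is asymptotically normal, with mean $u$ and variance

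$$\sum_lw_l^2s_{ij}(q_l)/x_l(q)=\sigma(q)^2.$$

Finally, by Lemma 3(iii), a design outside $\{i,j\}$ is selected with probability $o(N^{-1/2})$. ∎

### B.3. Integration over the prior

A false selection implies $\Delta\le O_N\le2\lVert\hat p^N-p\rVert$. Lemma 3(iii) and the Cauchy–Schwarz inequality give, for all $p\in\mathcal P$,

$$N^{r/2}E_p[O_N^r]\le C\lambda^{-1/2}\exp\{-c(\lambda N\Delta^2)^{2/3}\}.\tag{B.4}$$

To control small values of $\lambda$, we show that

$$\mathrm{vol}\{p:\lambda\le a,\ \Delta\le t\}\le Ca^{4/3}t\qquad(0<a\le1,\ t>0).\tag{B.5}$$

If $K=2$, then $\rho=1$, and $\lambda\le a$ forces some entry of $p$ to be at most $3a^2$. If $K\ge3$, the quantity in parentheses in (A.1) is the mass of at least two designs, so $\theta\ge\rho/3$. Then $\lambda\le a$ forces two entries of the same $p_l$ to be at most $2a^{2/3}$.

In both cases, some $p_l$ lies in a set of volume $O(a^{4/3})$. Choose $d\ne l$. With the other vectors fixed, the condition $|g_i-g_j|\le t$ confines $p_d$ to a slab of width $O(t)$. Fubini's theorem and a union bound prove (B.5).

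For integers $m,m'\ge0$, consider the cell

$$2^{-m-1}<\lambda\le2^{-m},\qquad m'\le\sqrt{\lambda N}\,\Delta<m'+1.$$

By (B.4) and (B.5), its contribution to $N^{(r+1)/2}R_r(N)$ is at most

$$C(\sup f)\,2^{-m/3}(m'+1)\exp\{-c(m')^{4/3}\}.$$

This bound is summable and does not depend on $N$. The cells with $\max\{m,m'\}>M$ therefore contribute an amount that tends to zero as $M\to\infty$, uniformly in $N$.

On the remaining cells, both $\sqrt N\Delta$ and $N^{r/2}E_p[O_N^r]$ are bounded. Split them according to the pair $\{i,j\}$ of best designs. Substitute $p=q+uv_0/\sqrt N$, where $q$ lies in the hyperplane $\{g_i=g_j\}$ and $v_0$ is a fixed direction with $(g_i-g_j)(v_0)=1$. Then $dp=N^{-1/2}d\nu_{ij}\,du$.

The resulting integrand is uniformly bounded and has uniformly bounded support. There are three cases.

- If $q\in F_{ij}$ and $u\ne0$, its upper limit is at most $f(q)|u|^r\Phi(-|u|/\sigma(q))$ by Lemma 6.
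- If $q\notin\bar F_{ij}$, it is eventually zero.
- The remaining points $(q,u)$ form a null set.

The reverse Fatou lemma and (B.1) give $\limsup_NN^{(r+1)/2}R_r(N)\le\Gamma_r$. With part (a), this proves part (b). ∎

## Appendix C: Proof of Theorem 3

### C.1. Bayes efficiency of AHP-GKG

Suppose that (3) chooses $l$ at step $n\ge1$, with leading pair $i,j$. Write $\tilde s_d=s_{ij}(\hat p_d^n)+\Delta(\hat p^n)\le2$. For all $d$,

$$(B_l^n+1)\,w_d\sqrt{\tilde s_d}\le(B_d^n+2)\,w_l\sqrt{\tilde s_l}.\tag{C.1}$$

For $N\ge2$, let $l$ be chosen most often in steps $1,\dots,N-1$, and let $n$ be the last of these steps at which it is chosen. Then $B_l^n+1\ge N/(2L)$. Hence, for a constant $c_1>0$,

$$A_l^n\ge c_1N,\qquad A_d^n\ge c_1N\sqrt{\tilde s_d}\quad\text{for all }d.\tag{C.2}$$

This implies Lemma 3(i). The rest of Lemma 3 and the upper bound of Theorem 1 use the policy only through that statement, so they hold for AHP-GKG.

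In Lemma 6, summing (C.1) over $d$ gives (B.3) at every step $\sqrt N\le n<N$, because $\Delta(\hat p^n)\le2\delta$. Lemma 5 is not needed. The remainder of Appendix B then proves (2).

### C.2. Part (a)

Hoffman's (1952) bound states the following for a solvable finite system of linear equations and inequalities. The distance from any point to the solution set is at most a constant, depending on the system, times the largest violation at that point.

**Lemma 7.** *There are constants $\delta_0,C_2>0$ with the following property. Let $y\in\bar{\mathcal P}$ have leading pair $i,j$, and let $S$ be a proper subset of the criteria. Suppose that $\Delta(y)\le\delta\le\delta_0$ and $s_{ij}(y_d)\le\delta$ for all $d\in S$. Then some admissible $(i,j,S,q)$ satisfies $\lVert q-y\rVert\le C_2\delta$.*

**Proof.** By (A.1), for each $d\in S$, the point $y$ violates one of the equations

$$q_{i,d}=1,\qquad q_{j,d}=1,\qquad q_{i,d}+q_{j,d}=0$$

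by at most $3\delta$. Add these equations to the linear system that defines $\bar F_{ij}$. The point $y$ violates the combined system by at most $3\delta$.

Only finitely many such systems arise. For each unsolvable one, the largest violation is bounded away from zero on the compact set $\bar{\mathcal P}$. A small $\delta_0$ excludes those systems. Apply Hoffman's bound to the others. ∎

Take $y=p$ and $S=\varnothing$ in Lemma 7. Since $D\le1$, this shows that $D(p)\le C\Delta(p)$.

Now assume $D=D(p)>0$ and $N\ge2$, and fix a small constant $\tau\in(0,c_1)$. By Lemma 1, outside an event of probability $Ce^{-cND^2}$, the following hold for all $d$ and $t$:

$$A_d^0+t\ge\tau D^2N\ \Longrightarrow\ \lVert\hat p_d(t)-p_d\rVert<\varepsilon/2,$$

$$A_d^0+t\ge c_1N\sqrt{\varepsilon/6}\ \Longrightarrow\ \lVert\hat p_d(t)-p_d\rVert<\tau D.$$

At the step $n$ in (C.2), let $S=\{d:A_d^n<\tau D^2N\}$. This is a proper subset because $A_l^n\ge c_1N$.

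If $d\notin S$, the first implication gives $\tilde s_d\ge\varepsilon/6$. By (C.2) and the second implication, $\lVert\hat p_d^{n'}-p_d\rVert<\tau D$ for all $n'\ge n$.

If $d\in S$, then (C.2) gives $\tilde s_d\le(\tau D^2/c_1)^2\le\tau D/c_1$.

Suppose that $S$ is nonempty. Lemma 7 applies to $y=\hat p^n$ with $\delta=\tau D/c_1$. It yields $D\le\tau D+C_2\tau D/c_1$, which is false for small $\tau$.

Hence $S$ is empty. For small $\tau$, we then have $\lVert\hat p^N-p\rVert<\tau D\le\Delta(p)/2$, so the selection is correct.

### C.3. Part (b)

**Step 1: the bound of Lemma 4 is attained locally in mean.** Let the policies satisfy (2) for some $r$ and some positive $f$. By Lemma 4 and bounded convergence, $(T-T_N)^+\to0$ in $L^1$ on compact subsets of $F_{ij}\times(0,\infty)$. With (B.2), this gives

$$\limsup_N\sum_{i<j}\int_{Q_{ij}}u^r(T_N-T)^+f\,d\nu_{ij}\,du\le\Gamma_r-\sum_{i<j}\int_{Q_{ij}}u^r\,Tf\,d\nu_{ij}\,du.$$

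The left side increases with the sets $Q_{ij}$, while the right side decreases to zero. So the left side is zero. Since $u^rf$ is bounded away from zero on compact sets, $T_N\to T$ locally in $L^1$.

**Step 2: the Neyman shares are forced.** Let $(i,j,S,q^*)$ attain $D(p)$, and let $e_k$ denote the $k$-th unit vector. For $l\ne d$, let $z^{ld}$ have block $(e_i-e_j)/(2w_l)$ under criterion $l$, block $-(e_i-e_j)/(2w_d)$ under criterion $d$, and zeros elsewhere.

This direction is parallel to the hyperplane $\{g_i=g_j\}$. By Step 1, translation invariance of $\nu_{ij}$ and continuity of $T$, for each integer $m$,

$$T_N\big(q+mz^{ld}/\sqrt N,\,u\big)\to T(q,u)\tag{C.3}$$

locally in $L^1$.

Start from any subsequence of budgets. Extract a further subsequence along which (C.3) holds for almost every $(q,u)$, simultaneously for all $m,l,d$. The values of $q$ that occur are dense in $F_{ij}$. Fix one such $(q,u)$, and take all limits along this subsequence.

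Put $q^N=q+mz^{ld}/\sqrt N$. By Lemma 4, the events $\{J_N=i\}$ and $\{Z_N(q^N)>0\}$ agree with $P_{q^N}$-probability tending to one. Conditioning on one vote at a time gives

$$E_{q^N}\big[(dP_q/dP_{q^N})^2\big]\le(1+O(1/N))^N=O(1).$$

By the Cauchy–Schwarz inequality, the two events also agree with $P_q$-probability tending to one.

Under $P_q$, the sum of the scores on any one criterion is a martingale with second moment at most $N$. The definition of the scores therefore gives

$$Z_N(q^N)=Z_N(q)-ma_N+o_P(1),$$

where

$$a_N=\frac{\eta_l^N/N}{w_l\sqrt{s_{ij}(q_l)}}-\frac{\eta_d^N/N}{w_d\sqrt{s_{ij}(q_d)}}.$$

The statistics for $m$ and $-m$ both agree in sign with the same decision, with probability tending to one. Hence $P_q(m|a_N|>|Z_N(q)|+1)\to0$ for each $m\ge1$. Since $Z_N(q)$ is tight and $m$ is arbitrary, $a_N\to0$ in probability.

This holds for all $l\ne d$, so $\eta_l^N/N\to x_l(q)$ in $P_q$-probability and in mean. The case $m=0$ also gives $P_q(J_N=i)\to1/2$.

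**Step 3: change of measure.** One of the events $\{J_N=i\}$ and $\{J_N\ne i\}$ consists of false selections under $p$. By (A.3), along the extracted subsequence,

$$\limsup_N-\frac1N\log\mathrm{PFS}_N(p)\le2\sum_lx_l(q)\,\mathrm{KL}(q_l\Vert p_l).$$

If $D(p)\ge\varepsilon$, the right side is at most $2\log(1/\varepsilon)\le CD(p)^2$.

If $D(p)<\varepsilon$, then $q_l^*$ is strictly positive for $l\notin S$, so $\sum_lw_l\sqrt{s_{ij}(q_l^*)}>0$. Let $q\to q^*$ through the dense set from Step 2. For $l\in S$, we have $x_l(q)\to0$, while the divergence stays at most $\log(1/\varepsilon)$. For $l\notin S$,

$$\mathrm{KL}(q_l\Vert p_l)\to\mathrm{KL}(q_l^*\Vert p_l)\le\sum_k\frac{(q^*_{k,l}-p_{k,l})^2}{p_{k,l}}\le\frac{KD(p)^2}{\varepsilon}.$$

The upper limit is again at most $CD(p)^2$. The initial subsequence was arbitrary, so part (b) follows. ∎
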